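# The Optimal Regret of Stochastic Bandits under Poisoning Attacks with a Verification Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed stochastic bandits over $T$ rounds in which an attacker poisons the rewards with an unknown budget $C$ and the learner may verify at most $B$ rewards. Rangi, Tran-Thanh, Xu and Franceschetti gave an algorithm for weak attackers, who act before seeing the chosen arm, and left the case of strong attackers open. We determine the optimal worst-case regret against both, up to universal constants.

For every target $\rho$ between $\sqrt{KT}$ and $\Gamma=T\sqrt{K/B}$, our algorithm has regret $O(\rho)$ against strong attackers with $C\le\rho/K$, and regret
$$O\Big(T\sqrt{\big(K+\log(\min\{KC,\Gamma\}/\rho)\big)/B}\Big)$$
for all larger $C$. Matching lower bounds show that, for any competing algorithm, a single choice of $\rho$ is within a constant factor of it at every $C$. We also show that the cost of attacking the most robust logarithmic-regret algorithms grows exponentially with $B$. Against weak attackers we obtain expected regret $O\big(\sum_{i\ne i^*}\log T/\Delta(i)+\min\{C,T\sqrt{(K+\log T)/B}\}\big)$, and we reduce the attack term of the earlier high-probability bound by a factor of at least $K$.

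## 1 Introduction

A bandit algorithm learns from reported rewards, so anyone who controls the reports can steer it. An attacker who sees the chosen arm needs only $O(\log T)$ contamination to force linear regret on an algorithm whose regret is otherwise logarithmic [11, 14, 17].

Rangi et al. [17] proposed *verification* as a defence: in a round of its choice, the learner receives the true reward in place of the reported one. They showed that $O(\sum_{i\ne i^*}\log T/\Delta(i)^2)$ verifications neutralize every attack, where the $\Delta(i)$ are the gaps. This number is large when the gaps are small, so they also considered a fixed budget $B$. Their Theorem 5 bounds the regret of their algorithm Secure-BARBAR against a weak attacker, with probability $1-\delta-\beta$, by
$$O\Big(K\min\Big\{C,\ T\sqrt{K/B}\,\log\tfrac2\beta\,\log\tfrac{K\log T}{\delta}\Big\}+\sum_{i\ne i^*}\frac{\log T}{\Delta(i)}\log\tfrac{K\log T}{\delta}\Big).\tag{1}$$
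For strong attackers with unknown $C$, they asked whether verification can improve on the $\tilde O(C^2)$ penalty known without it.

We work in their model and make the following contributions.

- **Lower bounds (Section 3).** An algorithm with small regret in the absence of an attack must have large regret under a cheap attack. Theorem 1 quantifies this for each $B$ and $C$. It rests on a gap-dependent bound (Lemma 1).

- **Strong attackers (Section 4.2).** Our algorithm, Secure-Ladder, checks rewards at random and doubles its tolerance for contamination as evidence of harm accumulates. It attains the lower bound without knowing $C$ (Theorem 2). One tuning gives regret $O(\sqrt{KT}+KC^2\sqrt{K/B})$, which answers the question of [17]. The best bound of this form that we know without verification is $\tilde O(\sqrt{KT}+KC^2)$ [20].

- **Weak attackers (Section 4.3).** We obtain the optimal expected regret (Theorem 3). We also replace the first term of (1) by $\min\{C,T\sqrt{K\log(K\log T/\delta)/B}\}$, keeping the second term and the high-probability form (Theorem 4).

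- **Optimality at all budgets at once (Section 4.4).** For either type of attacker, every algorithm is matched up to a universal constant, simultaneously for all $C$, by one tuning of Secure-Ladder (Theorem 5).

## 2 Preliminaries and Problem Statement

### 2.1 Poisoned Rewards and Verification

There are $K\ge2$ arms. The reward vectors $r_1,\dots,r_T\in[0,1]^K$ are i.i.d. with independent coordinates and means $\mu_i$. The best arm $i^*$ is unique, and $\Delta(i)=\mu_{i^*}-\mu_i$.

In round $t$ the learner picks an arm $i_t$ and decides whether to verify. It then observes $r_t(i_t)$ if it verified, and $r_t(i_t)+\epsilon_t(i_t)\in[0,1]$ otherwise. It may verify at most $B$ times on every sample path. It knows $K$, $T$ and $B$, and we assume $3K\le B\le T$. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta(i_t).$$

The attacker may randomize, and it sees the past and $r_t$.

- A *strong* attacker also sees $i_t$ and the verification decision. It has budget $C$ if $\sum_t|\epsilon_t(i_t)|\le C$ always, and *expected budget* $C$ if this holds in expectation.
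- A *weak* attacker fixes the vector $\epsilon_t$ before the learner's random choices in round $t$. It has budget $C$ if $\sum_t\max_i|\epsilon_t(i)|\le C$ always.

### 2.2 Regret as a Function of the Attack Budget

For an algorithm $\mathcal A$, let $R^{\rm s}_{\mathcal A}(C)$ be the supremum of its regret over all instances and all strong attackers with budget $C$. Define $R^{\rm w}_{\mathcal A}(C)$ in the same way for weak attackers. Their common value $\rho_{\mathcal A}$ at $C=0$ is the *clean regret*. It satisfies $\rho_{\mathcal A}\ge\sqrt{KT}/20$ [2, Theorem 5.1 and its proof]. Since $C$ is unknown, an algorithm should be judged by its whole regret curve.

**Question 1.** *Which curves $R^{\rm s}_{\mathcal A}$ can be achieved with $B$ verifications?*

**Question 2.** *Which curves $R^{\rm w}_{\mathcal A}$ can be achieved with $B$ verifications?*

Our answers use the quantities
$$\Lambda=\sum_{i\ne i^*}\frac{\log T}{\Delta(i)},\qquad \Gamma=T\sqrt{\frac KB},\qquad \Phi(x)=T\min\Big\{1,\sqrt{\frac{K+\log x}{B}}\Big\}\quad(x\ge1).$$
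Note that $\sqrt{KT}\le\Gamma=\Phi(1)$ and $K\log T\le2\Lambda$. Logarithms are natural unless marked, and $O(\cdot)$ in our theorems hides only universal constants.

## 3 Lower Bounds on the Regret under Attack

Let $\nu_\Delta$ be the Bernoulli instance with means $(\frac12+\Delta,\frac12,\dots,\frac12)$. An attacker can disguise an instance with a different best arm as $\nu_\Delta$. The following lemma shows when the disguise is affordable and survives verification.

**Lemma 1.** *Let $0<\Delta\le1/8$ and $\rho>0$. Suppose an algorithm has regret at most $\rho$ on $\nu_\Delta$ when there is no attack. Put*
$$H=\frac K\rho\min\Big\{\frac{\Delta T}8,\frac C{64}\Big\}.$$
*If $H\ge16$ and $B\Delta^2\le(K+\log H)/1024$, then a strong attacker with budget $C$ forces regret at least $3\Delta T/16$ on an instance with smallest gap $\Delta$. If also $C\ge16\Delta T$, a weak attacker with budget $C$ does so.*

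The two terms in $K+\log H$ have different sources. The term $K$ appears because the learner does not know which arm is disguised. The term $\log H$ appears because a learner with small clean regret can rarely afford to outlast the attacker, so it needs strong evidence before trying. Optimizing over $\Delta$ gives the following bound.

**Theorem 1.** *Suppose $\rho_{\mathcal A}\le\rho$.*

*(a) If $\min\{KC,\Gamma\}\ge2^{12}\rho$, then $R^{\rm s}_{\mathcal A}(C)\ge\frac1{400}\Phi\big(\min\{KC,\Gamma\}/\rho\big)$.*

*(b) If $\min\{C,\Gamma\}\ge2^{12}\rho$, then $R^{\rm w}_{\mathcal A}(C)\ge\frac1{400}\min\{C,\Phi(\Gamma/\rho)\}$.*

Both results are proved in Appendix A. Theorem 4 of [17] gives $\Omega(\Gamma)$ against an attacker with unlimited budget. Part (a) shows that a budget of order $\rho/K$ already suffices, and that larger budgets do more damage.

In particular, a guarantee of $\tilde O(\sqrt T+\min\{C,T/\sqrt B\})$ is impossible against strong attackers with unknown $C$. For $K=2$ and $B=\lceil\sqrt T\rceil$, clean regret $\tilde O(\sqrt T)$ implies regret $\Omega(T^{3/4})$ at some $C=\tilde O(\sqrt T)$.

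## 4 Algorithms with a Verification Budget

### 4.1 The Secure-Ladder Algorithm

Secure-Ladder first uses verified rewards to choose a fallback arm $J$. It then follows a *base rule* and uses random checks to estimate how far that rule has fallen behind $J$. The estimate $Z$ sets a *level* $\ell$, which the base rule may read. At the top level, the algorithm switches to $J$.

> **Algorithm 1: Secure-Ladder**
>
> **Input:** a target $\rho\in[K,\Gamma]$ and a base rule.
>
> Set $n=\lfloor B/3\rfloor$, $\;p=n/(2T)$, $\;L=1+\lfloor\log_2(\Gamma/\rho)\rfloor$ and $\theta_k=80T\sqrt{(K+k)/B}$.
>
> **Phase 1.** Run Tsallis-INF [23] for $n$ rounds, verifying each. Let $J$ be the arm played in a uniformly random one of these rounds.
>
> **Phase 2.** Pull and verify $J$ for $n$ rounds. Let $\hat v$ be the average reward.
>
> **Phase 3.** Set $Z=0$ and $\ell=0$, and start the base rule. While $\ell<L$ and rounds remain:
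> 1. Pull the arm $i_t$ chosen by the base rule, and draw an independent coin $V_t\sim\mathrm{Bernoulli}(p)$.
> 2. If $V_t=1$ and this phase has used fewer than $n$ verifications, verify and add $(\hat v-r_t(i_t))/p$ to $Z$.
> 3. Give the observed reward to the base rule.
> 4. While $\ell<L$ and $Z\ge\theta_{\ell+1}$, increase $\ell$ by one.
>
> **Phase 4.** Pull $J$ in all remaining rounds.

The algorithm verifies at most $3n\le B$ times. The importance-weighted checks come from label-efficient prediction [6]. Switching after a failed test is a device of [5], and raising a corruption guess after a failed test is used in [21].

What makes the rate optimal is the spacing of the thresholds. Level $k$ will cost about $2^k\rho$ in extra exploration, while noise alone reaches it with probability at most $4^{-k}$. False alarms therefore cost $O(\rho)$ in total. Meanwhile, the regret needed to reach level $k$ grows only like $\sqrt{K+k}$.

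### 4.2 Defending against Strong Attackers

Let $N_i$ be the number of pulls of arm $i$ so far in Phase 3, and let $S^o_i$ be their total observed reward. The *index rule* with parameter $\gamma$ pulls an arm maximizing
$$\frac{S_i^o+2C_\ell+\gamma\sqrt{N_i}}{N_i},\qquad C_\ell=\frac{2^\ell\rho}{K},\tag{2}$$
where an unpulled arm has index $+\infty$. For known $C$, a bonus $C/N_i$ appears in [16, 20]. Bonuses of order $\sqrt T/N_i$ are studied in [19].

**Theorem 2.** *Run Secure-Ladder with the index rule in one of two settings:*

- *(i) $\gamma=0$ and $\sqrt{KT}\le\rho\le\Gamma$, in which case put $u=\rho$;*
- *(ii) $\gamma=\sqrt{2\log T}$ and $K\le\rho\le\Gamma$, in which case put $u=\Lambda$.*

*Against every strong attacker with budget $C\le\rho/K$,*
$$R(T)=O(u+\rho).\tag{3}$$
*For every $C\ge0$ and every strong attacker with budget, or expected budget, $C$,*
$$R(T)=O\Big(u+\Phi\big(1+\min\{KC,\Gamma\}/\rho\big)\Big).\tag{4}$$

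The proof is in Appendices B and C. The first corollary answers the open question of [17].

**Corollary 1.** *With $\gamma=0$ and $\rho=\sqrt{KT}$, the regret against a strong attacker with unknown budget $C$ is*
$$O\Big(\sqrt{KT}+\min\Big\{KC^2\sqrt{\tfrac KB},\ \ KC\sqrt{\tfrac TB},\ \ T\sqrt{\tfrac{K+\log(T/B)}{B}}\Big\}\Big).$$

The second corollary concerns the cost of a successful attack.

**Corollary 2.** *(a) Suppose an algorithm has regret at most $aK\log T$ on $\nu_{1/8}$ without attack, and $C:=64a\,e^{16B}\log T$ is at most $T$. Then a strong attacker with budget $C$ forces regret at least $3T/128$ on some instance.*

*(b) If $K\log T\le\Gamma$, setting (ii) with $\rho=K\log T$ has regret $O(\Lambda)$ without attack. Against every expected budget $C$, its regret is*
$$O\Big(\Lambda+T\sqrt{\big(K+\log(1+C/\log T)\big)/B}\Big).$$

Fix a small $\eta>0$, let $B$ exceed a large multiple of $K/\eta^2$, and take $T$ large. Forcing regret $\eta T$ on the most robust logarithmic-regret algorithm then costs $e^{\Theta(B)}\log T$, with constants depending on $\eta$. This interpolates between two results of [17]: the attack cost $\Theta(\log T)$ without verification, and immunity after $\Theta(\log T)$ verifications.

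### 4.3 Defending against Weak Attackers

Here the base rule is a fresh copy of Tsallis-INF, which ignores the level.

**Theorem 3.** *For $K\le\rho\le\Gamma$ and every weak attacker with budget $C$, Secure-Ladder with this base rule satisfies*
$$R(T)=O\Big(\min\{\Lambda,\sqrt{KT}\}+\rho+\min\{C,\Phi(\Gamma/\rho)\}\Big).$$
*In particular, $\rho=K$ gives*
$$R(T)=O\Big(\sum_{i\ne i^*}\frac{\log T}{\Delta(i)}+\min\Big\{C,\ T\sqrt{\frac{K+\log T}{B}}\Big\}\Big).\tag{5}$$

The proof is in Appendix D. When $K\ge\log T$, the last term of (5) is $O(\Gamma)$. For smaller $K$, the $\log T$ is needed: Theorem 1(b) forces it on every algorithm with clean regret $\tilde O(\sqrt{KT})$ whenever $B\le T^{1-c}$ for a fixed $c>0$.

Since (1) holds with high probability, we also improve it in that form. The algorithm, given in Appendix E, screens the arms with verified rewards and runs a variant of BARBAR [9] on the survivors.

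**Theorem 4.** *Let $\delta\in(0,1)$ and $g=\log(6K\lceil\log_2T\rceil/\delta)$. There is an algorithm using at most $B$ verifications such that, against any weak attacker with unknown budget $C$, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\Delta(i_t)=O\Big(\min\big\{C,\ T\sqrt{Kg/B}\big\}+g\sum_{i\ne i^*}\frac{\log T}{\Delta(i)}\Big).$$

### 4.4 Optimality at Every Attack Budget

Combining the upper and lower bounds answers Questions 1 and 2.

**Theorem 5.** *There is a universal constant $c$ with the following property. Let $\mathcal A$ be any algorithm using at most $B$ verifications, and let $\rho=\min\{2^{12}\rho_{\mathcal A},\Gamma\}$. Let $\mathcal S$ and $\mathcal W$ be the algorithms of Theorem 2(i) and Theorem 3 with this $\rho$. Then*
$$R^{\rm s}_{\mathcal S}(C)\le c\,R^{\rm s}_{\mathcal A}(C)\quad\text{and}\quad R^{\rm w}_{\mathcal W}(C)\le c\,R^{\rm w}_{\mathcal A}(C)\qquad\text{for all }C\ge0.$$

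The proof is in Appendix F. Up to constants, the optimal curves thus form a one-parameter family indexed by $\rho\in[\sqrt{KT},\Gamma]$:

| Attacker | Budget | Order of the optimal regret |
|---|---|---|
| Strong | $C\le\rho/K$ | $\rho$ |
| Strong | $\rho/K<C\le\Gamma/K$ | $\Phi(KC/\rho)$ |
| Strong | $C>\Gamma/K$ | $\Phi(\Gamma/\rho)$ |
| Weak | any $C$ | $\rho+\min\{C,\Phi(\Gamma/\rho)\}$ |

## 5 Comparison across Attacker Models

**Weak attacker.** This model is due to Lykouris et al. [16]. Without verification, BARBAR [9] pays $O(KC)$ for the attack, and Tsallis-INF [23] has expected regret $O(\Lambda+C)$. Variants of BARBAR also remove the factor $K$ [10, 15], at the price of a term proportional to $K/\min_{i\ne i^*}\Delta(i)$. Theorem 4 borrows fixed epoch lengths from this line of work and has no such term. With verification, the best earlier bound we know is (1).

**Strong attacker with known budget.** Without verification, the minimax regret is $\tilde\Theta(\sqrt{KT}+KC)$ for $KC\le T$ [20]. Rangi et al. [17] outline a verified method with attack term $\tilde O(\min\{C,T/\sqrt B\})$, suppressing $K$. Theorem 1(a) and Theorem 2(i), with $\rho=\min\{\Gamma,\sqrt{KT}+KC\}$, show that the exact order is $\sqrt{KT}+\min\{KC,\Gamma\}$.

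**Strong attacker with unknown budget.** Bogunovic et al. [3] obtained a $C^2$ penalty for linear bandits. They also showed that, without verification, a budget comparable to the clean regret can force linear regret. Wang et al. [20] proved the $K$-armed bounds $\tilde O(\sqrt{KT}+KC^2)$ and $\tilde O(KC\sqrt T)$. Corollary 1 divides these attack terms by $\sqrt{B/K}$ and $\sqrt B$, respectively.

Lemma 1 combines the disguise arguments of [3, 17] with standard change-of-measure inequalities [8], applied in both directions. Its logarithmic term is analogous to the price of adaptation in statistical estimation [4, 13].

**Other uses of verified feedback.** Shi [18] extends verification to cooperative multi-objective bandits. There the regret is independent of $C$ once $B$ is large enough to identify the best arm. Our bounds also cover budgets below that threshold. In [1, 22] the learner sees a cheap signal along with each audited outcome, which is a different feedback model.

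## 6 Conclusions

We determined how worst-case regret depends on the verification budget, the attack budget and the clean regret, for both weak and strong attackers. The bounds match up to universal constants, which we have not tried to optimize.

Three questions remain. First, Theorem 5 uses a different base rule for each type of attacker, and we do not know whether one rule can serve both. Second, (4) holds for expected budgets, but we have not found the optimal curve for small expected budgets. Third, our lower bounds use the fact that a verified reward replaces the reported one, so a learner who sees both may do better.

## A Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

**Step 1: Choosing an arm.** Let $P$ be the law of the learner's transcript on $\nu_\Delta$ without attack. Let $N_j$ and $N_j^{\rm v}$ count the pulls and the verified pulls of arm $j$. We have
$$\sum_{j\ge2}\Big(\frac{\Delta\,\mathbb E_PN_j}{\rho}+\frac{\mathbb E_PN_j^{\rm v}}{B}\Big)\le2.$$
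Since $2/(K-1)\le4/K$, some $j\ge2$ satisfies both $\mathbb E_PN_j\le4\rho/(K\Delta)$ and $\mathbb E_PN^{\rm v}_j\le4B/K$. Put $m=\min\{T/2,C/(16\Delta)\}$ and $E=\{N_j>m\}$. Markov's inequality gives $P(E)\le4\rho/(K\Delta m)=1/H$.

**Step 2: An attack without a budget.** Raise the mean of arm $j$ to $\frac12+2\Delta$. Whenever $r_t(j)=1$, *mark* round $t$ independently with probability $2\Delta/(\frac12+2\Delta)$. Each round is then marked with probability $2\Delta$. In marked rounds the attacker reports $0$ for arm $j$, so its reports for that arm are Bernoulli$(\frac12)$. Let $Q$ be the resulting law of the transcript.

The conditional observation laws under $P$ and $Q$ differ only at verified pulls of $j$. For $\Delta\le1/8$, the KL divergence between Bernoulli$(\frac12)$ and Bernoulli$(\frac12+2\Delta)$ is at most $16\Delta^2$ in either direction. The chain rule therefore gives
$$\mathrm{KL}(P\|Q)\le64\Delta^2B/K,\qquad \mathrm{KL}(Q\|P)\le16\Delta^2B.$$
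By hypothesis, at least one of the following cases holds.

- If $B\Delta^2\le K/512$, Pinsker's inequality gives $Q(E)\le\frac1{16}+\frac14$.
- If $B\Delta^2\le(\log H)/512$, we use the data-processing bound $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$. It gives $Q(E)\le\frac1{32}+\frac14$.

Hence $Q(E)\le\frac12$.

**Step 3: Enforcing the budget.** Let the strong attacker act only at the first $\lfloor C\rfloor$ marked pulls of $j$, and couple this run with the run of Step 2. In the run of Step 2, the expected number of marks among the first $\lfloor m\rfloor$ pulls of $j$ is at most $2\Delta m\le C/8$.

So with probability at least $\frac12-\frac18$, we have $N_j\le m$ and at most $C$ pulls of $j$ are marked. On this event the two runs coincide, and the learner spends at least $T/2$ rounds on arms with gap at least $\Delta$. The regret is therefore at least $3\Delta T/16$.

If $C\ge16\Delta T$, let a weak attacker act in the first $\lfloor C\rfloor$ marked rounds, whichever arm is pulled. The expected total number of marks is $2\Delta T\le C/8$, so the same argument applies. ∎

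### A.2 Proof of Theorem 1

(a) Let $x=\min\{KC,\Gamma\}/\rho\ge2^{12}$ and $\Delta=\Phi(x)/(64T)$. Since $\Phi(x)\ge\Gamma$ and $K\ge2$,
$$H\ge\frac1\rho\min\Big\{\frac{K\Gamma}{512},\frac{KC}{64}\Big\}\ge\frac x{256}\ge x^{1/3}\ge16.$$
Thus $B\Delta^2\le(K+\log x)/4096\le(K+\log H)/1024$. Lemma 1 gives regret at least $3\Phi(x)/1024\ge\Phi(x)/400$.

(b) Let $x=\Gamma/\rho$ and $\Delta=\min\{C,\Phi(x)\}/(64T)$. Then $C\ge64\Delta T$, and so
$$H=\frac{K\Delta T}{8\rho}\ge\frac{\min\{C,\Gamma\}}{256\rho}\ge16.$$
If $C\le\Gamma$, then $B\Delta^2\le K/4096$. If $C>\Gamma$, then $H\ge x/256$, and the calculation in (a) applies. In both cases Lemma 1 gives a weak attacker that forces regret at least $3\min\{C,\Phi(x)\}/1024$. ∎

## B Analysis of the Ladder

We use two published results.

**Fact 1** (Tsallis-INF with importance-weighted estimates [23, Theorem 1]). *Let reward vectors $y_t\in[0,1]^K$ be chosen adaptively, without knowledge of the algorithm's draw in round $t$. For $2\le s\le T$, put $\bar R_s=\max_i\mathbb E\sum_{t\le s}(y_t(i)-y_t(i_t))$. Then $\bar R_s\le4\sqrt{Ks}+1$. If moreover $\bar R_s\ge\mathbb E\sum_{t\le s}\Delta(i_t)-C'$ for some $C'\ge0$, then $\bar R_s=O(\Lambda+C')$.*

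**Fact 2** (Freedman [12]). *Let $M_t$ be a martingale starting at zero, with increments bounded by $b$ in absolute value and total conditional variance at most $v$. Then $\mathbb P(\max_t|M_t|\ge z)\le2\exp\big(-z^2/(2v+2bz/3)\big)$.*

The parameters of Algorithm 1 satisfy $n\ge B/4$, $\;\Gamma<2^L\rho\le2\Gamma$ and $\theta_k\ge80\Gamma$.

Let $R_1$ be the regret of Phase 1. Fact 1 gives $R_1\le5\sqrt{Kn}$ and $R_1=O(\Lambda)$. Since $\mathbb E\Delta(J)=R_1/n$, Phase 2 also has regret $R_1$, and
$$\mathbb E[T\Delta(J)]\le10\Gamma.\tag{6}$$

Let $\mathcal F$ be the history up to and including the choice of $J$. From now on, $\ell$ denotes the final level. Let $X$ be the sum of $\Delta(i_t)$ over Phase 3, and let $X^{(k)}$ be the part of this sum from rounds that start at a level below $k$. Thus $X^{(0)}=0$, and $X^{(k)}=X$ for $k\ge L$.

**Lemma 2.** *The following hold for every base rule and every attacker.*

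*(a) There is a random variable $Y\ge0$ with $\mathbb EY=O(\Gamma)$ such that $X^{(k)}\le\theta_k+Y$ for all $0\le k\le L$.*

*(b) For $1\le k\le L$, $\;\mathbb P(\ell\ge k\mid\mathcal F)\le4^{-k}+\mathbb E[X\mid\mathcal F]/(40\Gamma)$.*

*(c) $R(T)\le\mathbb EX+O(\Gamma)$. If $\mathbb E[X\mid\mathcal F]\le x$ almost surely for a constant $x$, then $R(T)\le2R_1+10\rho+11x$.*

*Proof.* For a round $t$ of Phase 3, let $X_t$ be the sum of gaps in that phase through round $t$, and let $Z_t$ be the value of $Z$ after that round. Define
$$\tilde Z_t=\sum_{s=2n+1}^t\frac{V_s}{p}\big(\hat v-r_s(i_s)\big),\qquad M_t=\tilde Z_t-\sum_{s=2n+1}^t(\hat v-\mu_{i_s}).$$
We have $Z_t=\tilde Z_t$ as long as at most $n$ coins have equalled $1$. Also,
$$\tilde Z_t=X_t-(t-2n)\Delta(J)+(t-2n)(\hat v-\mu_J)+M_t.$$
Writing $W=T|\hat v-\mu_J|+\max_t|M_t|$, we get
$$X_t-T\Delta(J)-W\le\tilde Z_t\le X_t+W.\tag{7}$$

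Given the past and $i_t$, the coin and the true reward are independent and have their original laws. Hence $M_t$, stopped at the end of Phase 3, is a martingale under any attack. Its increments are at most $2/p$ in absolute value, and its total conditional variance is at most $T/p$. Doob's $L^2$ inequality gives
$$\mathbb EW\le\frac{T}{2\sqrt n}+2\sqrt{T/p}=O(\Gamma).$$
For $0<y\le T$, apply Hoeffding's inequality and Fact 2 to the two parts of $W$, each at $y/2$. This gives
$$\mathbb P(W\ge y\mid\mathcal F)\le2e^{-ny^2/(2T^2)}+2e^{-3ny^2/(64T^2)}\le4e^{-By^2/(100T^2)}.\tag{8}$$

(a) Let $G$ be the event that more than $n$ coins equal $1$. Their number is dominated by a binomial variable with mean $n/2$, so Chebyshev's inequality gives $\mathbb P(G)\le2/n$. Put
$$Y=1+T\Delta(J)+W+T\mathbf 1_G.$$
By (6), $\mathbb EY=O(\Gamma)$. The claim is trivial on $G$ and for $k=0$. Otherwise, let $t$ be the last round of Phase 3 that starts below level $k$. Then $\tilde Z_{t-1}=Z_{t-1}<\theta_k$, and (7) gives $X^{(k)}\le X_{t-1}+1\le\theta_k+Y$.

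(b) We always have $Z\le n/p=2T$, so we may assume $\theta_k\le2T$. If the level first reaches at least $k$ in round $t$, that round was verified. Hence $\tilde Z_t=Z_t\ge\theta_k$. By (7), either $W\ge\theta_k/2$ or $X\ge\theta_k/2\ge40\Gamma$. By (8), the first event has conditional probability at most $4e^{-16(K+k)}\le4^{-k}$. Markov's inequality bounds the second.

(c) Summing over the four phases,
$$R(T)\le2R_1+\mathbb EX+\mathbb E\big[T\Delta(J)\,\mathbb P(\ell=L\mid\mathcal F)\big].$$
The first claim follows from (6) and $R_1\le5\Gamma$. For the second, part (b) and $4^{-L}\le\rho/\Gamma$ give $\mathbb P(\ell=L\mid\mathcal F)\le(\rho+x)/\Gamma$. Now apply (6) again. ∎

## C Proofs of Theorem 2 and Its Corollaries

Let $\bar C$ be the realized total contamination, and let $\kappa=\min\{k\ge0:C_k\ge\bar C\}$. We first bound the regret of the index rule once its tolerance is large enough.

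**Lemma 3.** *In both settings of Theorem 2, there is a random variable $U\ge0$ with $\mathbb E[U\mid\mathcal F]\le9u$ and*
$$X-X^{(\kappa)}\le U+10\cdot2^\ell\rho.$$

*Proof.* All probabilities are conditional on $\mathcal F$. Let $N_i(t)$ count the pulls of arm $i$ in Phase 3 through round $t$. Let $A_i(t)$ be the sum of $r_s(i)-\mu_i$ over these pulls. Write $N_i$ and $A_i$ for the final values.

By Hoeffding's lemma, for every real $\lambda$ the process
$$\exp\big(\lambda A_i(t)-\lambda^2N_i(t)/8\big)\tag{9}$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $e^z$ with probability at most $e^{-z}$. Define
$$D=\max_{t:\,N_{i^*}(t)\ge1}\frac{\big(-A_{i^*}(t)-C_0-\gamma\sqrt{N_{i^*}(t)}\big)_+}{N_{i^*}(t)},$$
with $D=0$ if there is no such $t$.

At a level $k\ge\kappa$, every observed reward sum is within $C_k$ of the true sum. So the index (2) of $i^*$ is at least $\mu_{i^*}-D$.

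Let $I$ be the set of suboptimal arms pulled in Phase 3 at some level $k\ge\kappa$. Then $X-X^{(\kappa)}\le\sum_{i\in I}N_i\Delta(i)$. Fix $i\in I$, and let $t$ be its last pull in Phase 3. Levels never decrease, so this pull is at a level between $\kappa$ and $\ell$. If $N_i\ge2$, comparing the indices of $i$ and $i^*$ gives
$$(N_i-1)\Delta(i)\le(N_i-1)D+3C_\ell+\gamma\sqrt{N_i-1}+A_i(t-1).$$
Since $\Delta(i)\le1$, $\;|A_i-A_i(t-1)|\le1$ and $C_\ell\ge1$, we obtain
$$N_i\Delta(i)\le N_iD+5C_\ell+\gamma\sqrt{N_i}+|A_i|.\tag{10}$$
This also holds trivially when $N_i=1$.

*Setting (i).* If $D>z>0$, then the process (9) for $i^*$ with $\lambda=-8z$ exceeds $e^{8zC_0}$ at some time. Hence $\mathbb P(D>z)\le e^{-8zC_0}$, and $\mathbb ED\le K/(8\rho)$. Also $\mathbb EA_i^2\le\mathbb EN_i/4$, so $\sum_i\mathbb E|A_i|\le\sqrt{KT}/2$ by Cauchy–Schwarz.

Take $U=TD+\sum_i|A_i|$. Since $\rho\ge\sqrt{KT}$, its mean is at most $KT/(8\rho)+\sqrt{KT}/2\le\rho$. Summing (10) over $I$ and using $KC_\ell=2^\ell\rho$ proves the claim.

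*Setting (ii).* Let $\mathcal E$ be the event that $|A_i(t)|\le\gamma\sqrt{N_i(t)}$ for all $i$ and $t$. For each arm and each value $s\le T$ of its count, apply Ville's inequality to (9) with $\lambda=\pm4\gamma/\sqrt s$. A union bound gives $\mathbb P(\mathcal E^c)\le2KTe^{-2\gamma^2}=2K/T^3$.

On $\mathcal E$ we have $D=0$, and (10) yields
$$N_i\Delta(i)\le5C_\ell+2\gamma\sqrt{N_i}\le5C_\ell+\frac{N_i\Delta(i)}2+\frac{2\gamma^2}{\Delta(i)}.$$
Thus $N_i\Delta(i)\le10C_\ell+8\log T/\Delta(i)$. The claim holds with $U=8\Lambda+T\mathbf 1_{\mathcal E^c}$, whose mean is at most $9\Lambda$. ∎

**Proof of (3).** If $C\le\rho/K$, then $\kappa=0$. Put $x=\mathbb E[X\mid\mathcal F]$, which is at most $T$. Lemma 2(b) and $2^L\le2\Gamma/\rho$ give
$$\mathbb E[2^\ell\mid\mathcal F]=1+\sum_{k=1}^L2^{k-1}\,\mathbb P(\ell\ge k\mid\mathcal F)\le\frac32+\frac{2^Lx}{40\Gamma}\le\frac32+\frac{x}{20\rho}.$$
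Lemma 3 now gives $x\le9u+15\rho+x/2$, so $x\le18u+30\rho$. In both settings $R_1=O(u)$, and Lemma 2(c) completes the proof. ∎

**Proof of (4).** Let $\kappa'=\min\{\kappa,L\}$. Lemmas 2(a) and 3 hold pathwise, so
$$X\le\theta_{\kappa'}+Y+U+20\Gamma.$$
We have $\kappa\le1+\log_2(1+K\bar C/\rho)$ and $L\le1+\log_2(\Gamma/\rho)$. Since $\mathbb E\bar C\le C$, Jensen's inequality gives
$$\mathbb E\kappa'\le1+\log_2\big(1+\min\{KC,\Gamma\}/\rho\big),\qquad \mathbb E\theta_{\kappa'}\le80T\sqrt{(K+\mathbb E\kappa')/B}.$$
Combining this with Lemma 2(c) and the trivial bound $R(T)\le T$ proves (4). ∎

**Proof of Corollary 1.** For $C\le\sqrt{T/K}$, use (3). Otherwise put $x=KC/\rho=C\sqrt{K/T}>1$. Then
$$\Phi(1+x)\le T\sqrt{(K+x)/B}\le2x\Gamma\le2x^2\Gamma.$$
Here $x\Gamma=KC\sqrt{T/B}$ and $x^2\Gamma=KC^2\sqrt{K/B}$, so (4) gives the first two terms of the minimum. The third follows from (4) and $\Gamma/\rho=\sqrt{T/B}$. ∎

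**Proof of Corollary 2.** For (a), apply Lemma 1 with $\Delta=1/8$ and $\rho=aK\log T$. Here $H=e^{16B}\ge16$ and $B\Delta^2=(\log H)/1024$. Part (b) is Theorem 2(ii) together with $K\log T\le2\Lambda$. ∎

## D Proof of Theorem 3

Condition on Phases 1 and 2. In Phase 3, the base rule faces the vector $y_t=r_t$ in verified rounds and $y_t=r_t+\epsilon_t$ in the others. The attacker is weak and the verification decision does not depend on $i_t$. Hence $y_t$ is conditionally independent of $i_t$ given the past.

For the analysis, let the base rule continue on fresh clean rewards after Phase 3 until it has played $T$ rounds. Let $G$ be its expected sum of gaps over these $T$ rounds. Since $\sum_t\max_i|y_t(i)-r_t(i)|\le C$, we have $\bar R_T\ge G-2C$. Fact 1 with $C'=2C$ gives
$$G\le\bar R_T+2C=O\big(\min\{\Lambda,\sqrt{KT}\}+C\big).$$
The same bound therefore holds for $\mathbb E[X\mid\mathcal F]$. By Lemma 2(c),
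$$R(T)=O\big(\min\{\Lambda,\sqrt{KT}\}+\rho+C\big).$$

On the other hand, Lemma 2(a) gives $X=X^{(L)}\le\theta_L+Y$ under every attack. Together with Lemma 2(c) and $R(T)\le T$, this yields $R(T)=O(\Phi(\Gamma/\rho))$. The smaller of the two bounds proves the theorem. For (5), use $K\le2\Lambda$ and $\Gamma/K\le T$. ∎

## E Proof of Theorem 4

Put $\bar m=\lceil\log_2T\rceil$, $\;\lambda=2^{12}g$ and $h=\sum_{i\ne i^*}1/\Delta(i)$. The first stage below is successive elimination [7]. The second combines the epochs of [9, 10] with sampling probabilities of the Tsallis-INF form.

> **Algorithm 2**
>
> **Stage 1.** Start with $S=[K]$. For $m=1,2,\dots$:
> 1. If $\lceil2\cdot4^mg\rceil$ further verifications of each arm in $S$ would take the total above $B$, go to Stage 2.
> 2. Otherwise make these verified pulls. Remove from $S$ each arm whose average over them is more than $2^{-m}$ below the largest such average.
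>
> **Stage 2.** Set $\hat\mu_i^0=0$ for $i\in S$. For epochs $m=1,2,\dots$, until time $T$:
> 1. Find the unique $z>\max_{i\in S}\hat\mu_i^{m-1}$ with $\sum_{i\in S}\lambda/(z-\hat\mu_i^{m-1})^2=2^m$. Set $w_i^m=z-\hat\mu_i^{m-1}$ and $n_i^m=\lambda/(w_i^m)^2$.
> 2. For $2^m$ rounds, independently pull arm $i$ with probability $n_i^m/2^m$.
> 3. Set $\hat\mu_i^m=\min\{1,S_i^m/n_i^m\}$, where $S_i^m$ is the total observed reward of arm $i$ in the epoch.

**Step 1: Screening.** Stage 1 has at most $\bar m$ iterations. By Hoeffding's inequality, except with probability $2K\bar me^{-g}$, every average in every iteration $m$ is within $2^{-m-1}$ of its mean. Assume this event.

Then $i^*$ is never removed, and every arm present at the start of iteration $m$ has $\Delta(i)\le2^{2-m}$. Summing a geometric series for each arm, Stage 1 costs $O(gh)$.

If the stage stops at iteration $m$, then $B<\sum_{s\le m}3K4^sg\le4K4^mg$. So every survivor has gap at most $8\sqrt{Kg/B}$, and Stage 2 costs at most $8T\sqrt{Kg/B}$. It remains to show that Stage 2 also costs $O(C+\lambda h\bar m)$.

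**Step 2: Concentration.** Stage 2 has at most $\bar m$ epochs. Let $c_m$ be the sum of $\max_i|\epsilon_t(i)|$ over epoch $m$, and put $e_m=2c_m/2^m$. Condition on the start of the epoch, fix $i\in S$, and write $q=n_i^m/2^m$.

If $a_t\in[0,1]$ is fixed before the draw of $i_t$, the conditional mean of $\exp(a_t\mathbf 1\{i_t=i\})$ is at most $e^{2qa_t}$. By Markov's inequality for the resulting supermartingale,
$$\sum_ta_t\mathbf 1\{i_t=i\}\le2q\sum_ta_t+g$$
except with probability $e^{-g}$. Taking $a_t=1$ shows that arm $i$ is pulled at most $2n_i^m+g$ times. Taking $a_t=|\epsilon_t(i)|$ shows that its observed contamination is at most $n_i^me_m+g$.

In a completed epoch, Bernstein's inequality puts the true reward sum of arm $i$ within $\sqrt{2n_i^mg}+g$ of $n_i^m\mu_i$, except with probability $2e^{-g}$. Together with Step 1, all these events hold with probability at least $1-6K\bar me^{-g}=1-\delta$. On them, every completed epoch satisfies
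$$|\hat\mu_i^m-\mu_i|\le\min\Big\{1,\ \sqrt{2g/n_i^m}+2g/n_i^m+e_m\Big\}\le\frac{w_i^m}{16}+e_m.\tag{11}$$
For the last inequality, use the second term of the minimum if $w_i^m\le16$ and the first otherwise. The outer inequality also holds for $m=0$ if we set $w_i^0=0$ and $e_0=1$.

**Step 3: The widths track the gaps.** Since $i^*\in S$, there is $\eta_m>0$ with $\sum_{i\in S}4\lambda/(\Delta(i)+\eta_m)^2=2^m$. Define $\xi_0=0$ and $\xi_m=\max\{\xi_{m-1}/3,\ 2\eta_m,\ 8e_{m-1}\}$. We claim that for $m\ge1$ and $i\in S$,
$$\tfrac78\Delta(i)-\xi_m\le w_i^m\le2\Delta(i)+\xi_m.\tag{12}$$

The upper bound holds for $m=0$. Assume it for $m-1$, and put $b=\xi_{m-1}/16+e_{m-1}$. Then $2b+\eta_m/2\le\xi_m$, and (11) gives $|\hat\mu_i^{m-1}-\mu_i|\le\Delta(i)/8+b$.

The sums defining $z$ and $\eta_m$ are equal, so some $j\in S$ has $w_j^m\le(\Delta(j)+\eta_m)/2$. Therefore
$$w_i^m=w_j^m+\hat\mu_j^{m-1}-\hat\mu_i^{m-1}\le\frac{\Delta(j)+\eta_m}2+\frac98\Delta(i)-\frac78\Delta(j)+2b\le2\Delta(i)+\xi_m.$$
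Also $w_i^m\ge\hat\mu_{i^*}^{m-1}-\hat\mu_i^{m-1}\ge\frac78\Delta(i)-2b$. This proves (12).

**Step 4: Summing the regret.** If $\Delta(i)\ge2\xi_m$, then $w_i^m\ge\frac38\Delta(i)$ by (12). Such an arm costs at most $(2n_i^m+g)\Delta(i)=O(\lambda/\Delta(i))$ in epoch $m$. These arms contribute $O(\lambda h\bar m)$ in total.

The other arms cost at most $2^md_m$ in epoch $m$, where $d_m$ is the largest gap in $S$ below $2\xi_m$. Suppose $d_m>0$. Unrolling the definition of $\xi_m$ gives some $1\le s\le m$ for which one of two cases holds.

- *Case $d_m\le4\cdot3^{s-m}\eta_s$.* Then $1/\eta_s\le4/d_m\le4h$. Since $4\eta/(\Delta+\eta)^2\le1/\Delta$, the equation defining $\eta_s$ gives $2^s\eta_s\le4\lambda/\eta_s+\lambda h\le17\lambda h$. Hence $2^md_m\le68\lambda h$.
- *Case $d_m\le16\cdot3^{s-m}e_{s-1}$.* Then $2^md_m\le16(2/3)^{m-s}\,2^se_{s-1}$.

Finally, $\sum_s2^se_{s-1}\le2+4C$. Thus $\sum_m2^md_m\le68\lambda h\bar m+48(2+4C)$. Since $\lambda h\bar m=O(g\Lambda)$, the theorem follows. ∎

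## F Proof of Theorem 5

Since $\rho_{\mathcal A}\ge\sqrt{KT}/20$ and $\Gamma\ge\sqrt{KT}$, the chosen $\rho$ lies in $[\sqrt{KT},\Gamma]$. Both curves of $\mathcal A$ are at least $\rho_{\mathcal A}\ge2^{-12}\rho$ everywhere.

If $\rho=\Gamma$, then (4) and Theorem 3 bound our two curves by $O(\rho)$ for all $C$, which suffices. Assume therefore that $\rho=2^{12}\rho_{\mathcal A}<\Gamma$.

*Strong attackers.* For $C\le\rho/K$, (3) gives $R^{\rm s}_{\mathcal S}(C)=O(\rho)$. For larger $C$, put $x=\min\{KC,\Gamma\}/\rho_{\mathcal A}\ge2^{12}$. By (4),
$$R^{\rm s}_{\mathcal S}(C)=O\big(\rho+\Phi(1+2^{-12}x)\big)=O(\Phi(x)).$$
Theorem 1(a) gives $R^{\rm s}_{\mathcal A}(C)\ge\Phi(x)/400$.

*Weak attackers.* For $C\le\rho$, Theorem 3 gives $R^{\rm w}_{\mathcal W}(C)=O(\rho)$. For larger $C$, it gives $R^{\rm w}_{\mathcal W}(C)=O(\min\{C,\Phi(\Gamma/\rho_{\mathcal A})\})$. Theorem 1(b) bounds $R^{\rm w}_{\mathcal A}(C)$ from below by $1/400$ times the same minimum. ∎
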